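# Dual Control of Partially Observed LQG Systems: Regret Bounds That Are Tight for Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor and an additive constant, the smallest Bayesian regret with which an unknown, partially observed linear Gaussian system can be controlled under quadratic cost. The same constants serve every prior and every horizon. The dynamics, the sensors and the noise covariances may all be unknown, and we assume no minimality, identifiability or excitation. The lower bound is the cumulative error in estimating the optimal controller from one explicit experiment. It is attained by posterior sampling with input pulses whose energy repays the regret that the learner believes it has incurred. It follows that mixtures of these policies match any given policy on all instances simultaneously, and that the achievable regret functions are determined by three distances between instances. These results assume that each optimal controller stabilizes every plant in the family, as on any small ball. For an arbitrary compact family, the guarantees for every prior and against every policy hold with an additive term of order $\log T$.

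## 1 Introduction

A controller for an unknown system uses its inputs both to regulate and to learn. Feldbaum (1960) posed this trade-off as a Bayesian optimal control problem. Its solution, the dual controller, is given by a dynamic program over posterior distributions. The program is intractable in general, and a hidden state makes it worse, since the filter must then be learned as well.

Ziemann and Sandberg (2025) explain the trade-off by a simple principle: any information beyond what the optimal controller collects for free must be paid for in regret. Combining it with a reduction to Bayesian estimation, they obtain $\sqrt T$ lower bounds. They treat state feedback, and one partially observed family in which the relevant filter does not depend on the unknown parameter.

Two questions remain. Can the argument be carried out when the Kalman filter is itself unknown? And is the principle the only obstruction to learning, whatever the learner knows in advance? We show that, up to constants, the answer to both is yes.

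### 1.1 Problem Formulation

Consider
$$X_{t+1}=A(\theta)X_t+B(\theta)U_t+W_t,\qquad Y_t=C(\theta)X_t+V_t, \tag{1.1}$$
with state, input and output dimensions $d_x,d_u,d_y$. The noises are independent Gaussian white sequences with covariances $\Sigma_W(\theta)$ and $\Sigma_V(\theta)$. All five matrices are continuous functions of $\theta$, which ranges over a compact set $\mathcal K\subset\mathbb R^d$.

A policy chooses $U_t$ measurably with respect to $\mathcal Y_t$, the $\sigma$-field generated by $Y_0,\dots,Y_t$ and a random seed. The stage cost $X_t^\top QX_t+U_t^\top RU_t$, with $Q,R\succ0$, is not observed. The regret $\mathsf R_T^\pi(\theta)$ is the expected $T$-step cost of $\pi$ minus the least expected cost of any policy on $\theta$. For a prior $\mu$ on $\mathcal K$, put
$$\mathsf R_T^\pi(\mu)=\int\mathsf R_T^\pi(\theta)\,\mu(d\theta),\qquad \mathsf R^\star_T(\mu)=\inf_\pi\mathsf R_T^\pi(\mu).$$
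Thus $\mathsf R_T^\star(\mu)$ is the regret of the dual controller. We assume the following.

- **A1.** For every $\theta$, $(A,B)$ is stabilizable, $(A,C)$ is detectable and $\Sigma_W\succ0$. Either $\Sigma_V\succ0$ on $\mathcal K$, or $C=I$ and $\Sigma_V=0$ on $\mathcal K$.
- **A2.** The terminal cost matrix is $P(\theta)$ and $X_0\sim\mathsf N(0,S(\theta))$, where $P$ and $S$ are the stabilizing solutions of the control and filter Riccati equations.
- **A3.** For all $\theta,\xi\in\mathcal K$, the optimal controller of $\xi$ internally stabilizes the plant $\theta$.

A2 is the stationarity convention of Ziemann and Sandberg. By continuity, A3 holds on every sufficiently small ball, which is their local setting. Section 5 removes A3.

### 1.2 Contribution

We construct an explicit policy $\pi_\mu$, which does no planning and does not know the horizon, and prove
$$\mathsf R_T^{\pi_\mu}(\mu)\le\kappa\,\big(1+\mathsf R_T^\star(\mu)\big)\qquad\text{for all }\mu\text{ and }T. \tag{1.2}$$
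The constant $\kappa$ depends only on the family (1.1) and on $Q,R$. The prior may be discrete, singular, supported on non-minimal systems, or chosen as a function of $T$. The substance of (1.2) is a regret lower bound that is tight for every prior (Theorem 4.1).

There are two consequences that involve no prior.

- For every policy $\pi$ and horizon $T$, a mixture $\sigma$ of the policies $\pi_\mu$ satisfies $\mathsf R_T^\sigma(\theta)\le\kappa(1+\mathsf R_T^\pi(\theta))$ at every $\theta$ (Corollary 4.1).
- The achievable regret functions depend, up to constants, only on three distances between instances (Corollary 4.2).

The proof uses our own data to imitate an arbitrary competing policy. We estimate the closed-loop noise spectrum and the input response separately, splice the estimates into an artificial system, and ask how the competitor behaves on it. Either its behavior reveals a good controller, or it must have paid for exploration, or our recent regret is large. A pathwise form of the information–regret inequality transfers each conclusion to the true system.

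### 1.3 Related Work

For state feedback, Simchowitz and Foster (2020) found the minimax rate of unstructured systems. Liu (2026a) located the boundary between $\log T$ and $\sqrt T$ local minimax regret for affine structures. Upper bounds under partial observation are due, among others, to Lale et al. (2020) and Simchowitz et al. (2020).

The closest work is Liu (2026b), who classifies the minimax rates of partially observed families whose matrices are affine on a ball. Our three distances are close relatives of the discrepancies in that paper, and A3 is its condition (C2). Section 5 adapts its use of pulses and a monitor. A minimax rate describes the hardest prior. It does not give the optimal regret for other priors, or say which guarantees can hold at different instances simultaneously.

Bayesian bounds for posterior sampling, such as that of Ouyang et al. (2017), compare its regret with $\sqrt T$ rather than with $\mathsf R^\star_T(\mu)$. Approximate dual controllers have a long history (Bar-Shalom and Tse, 1976; Klenske and Hennig, 2016). We know of no published guarantee of the form (1.2) for them. That form of guarantee comes from bandits: Sellke and Valiant (2026) proved the conjecture of Guha and Munagala (2014) that Thompson sampling makes at most twice the Bayes-optimal expected number of mistakes.

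| Paper | Setting | Result |
|---|---|---|
| Ziemann and Sandberg (2025) | State feedback; one partially observed family | $\sqrt T$ local minimax lower bound |
| Liu (2026b) | Affine partially observed families | Minimax rate |
| Sellke and Valiant (2026) | Bandits | Factor 2 for Bayesian mistakes |
| This paper | Compact partially observed families | Constant factor for every prior, and against every policy |

We also borrow several classical ideas. Repaying incurred regret is the rent-or-buy rule of competitive analysis (Karlin et al., 1988). Representation (2.4) is the dual Youla form from closed-loop identification (Hansen et al., 1989). Our changes of measure descend from Lai and Robbins (1985) and Brown and Low (1996).

### 1.4 Notation

The positive constants $c,\kappa$ may change from line to line. They, and the constants implicit in $\lesssim$ and $\asymp$, depend only on the family and on $Q,R$. We write $|\cdot|$ for the Euclidean or Frobenius norm. Signals vanish at negative times. A causal filter is a formal series $f=\sum_{i\ge0}f_iz^i$ in the delay $z$, and $\|f\|^2=\sum_i|f_i|^2$.

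## 2 Residuals, Regret and Three Distances

**Residuals.** For a given $\theta$, set
$$N_\theta=B^\top PB+R,\quad K=-N_\theta^{-1}B^\top PA,\quad \Sigma_\theta=CSC^\top+\Sigma_V,\quad F=SC^\top\Sigma_\theta^{-1}.$$
The Kalman filter of $\theta$ can be run on any record $(Y,U)$:
$$\zeta_0=0,\qquad \hat X_t=\zeta_t+F(Y_t-C\zeta_t),\qquad \zeta_{t+1}=A\hat X_t+BU_t .$$
It produces a prediction residual and a control residual,
$$\varepsilon_t^\theta=\Sigma_\theta^{-1/2}(Y_t-C\zeta_t),\qquad \delta_t^\theta=N_\theta^{1/2}(U_t-K\hat X_t).$$
If $\theta$ is the true parameter, then under any policy $\varepsilon_t^\theta$ is standard Gaussian and independent of the past. Completing squares gives the standard identity (Ziemann and Sandberg, 2025, Lemma 2.1)
$$\mathsf R_T^\pi(\theta)=\mathbf E_\theta^\pi D_T^\theta,\qquad D_n^\theta:=\sum_{t<n}|\delta_t^\theta|^2 . \tag{2.1}$$

**Filters.** Say that $f$ has *order at most $q$* if $\chi f$ is a polynomial of degree at most $q$ for some scalar polynomial $\chi(z)=\prod_{i\le q}(1-\lambda_iz)$. Orders at most add under sums and products.

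The map $\mathsf D_{\theta,\xi}:(Y,U)\mapsto(\varepsilon^\theta,\delta^\xi)$ is a stable filter of order at most $2d_x$. Its inverse has a realization with state $(\zeta^\theta,\zeta^\xi)$. The state matrix of that realization is the closed-loop matrix of plant $\theta$ under controller $\xi$, so the inverse is stable by A3. By compactness, all these filters have $|\lambda_i|\le\rho_0$ for some $\rho_0<1$.

Call $f$ *regular* if it is built from blocks of these filters and their inverses by a bounded number of sums and products. Its order is then at most a fixed multiple $q$ of $d_x$. Writing $f=\chi^{-1}(\chi f)$ shows that, for a fixed $\rho\in(\rho_0,1)$,
$$|f_i|\lesssim\rho^i\|f\|,\qquad \|f\|\asymp\|\chi f\|\asymp\max_{i\le q}|f_i| . \tag{2.2}$$

**Distances.** Let $G_\theta$ be the plant's transfer function from $U$ to $Y$. Let $H_\theta$ be the optimal controller's transfer function from $Y$ to $U$. Define
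$$b(\theta,\eta)^2=\sum_{i\le2d_x}|(G_\theta-G_\eta)_i|^2,\qquad g(\theta,\eta)^2=c_g\sum_{i\le2d_x}|(H_\theta-H_\eta)_i|^2,$$
with $c_g>0$ fixed so that $g\le1$ on $\mathcal K$.

**Lemma 2.1.** Let $\Omega=\mathsf D_{\theta',\xi'}\mathsf D_{\theta,\xi}^{-1}$, so that on every record
$$\varepsilon^{\theta'}=\Omega_{11}\varepsilon^\theta+\Omega_{12}\delta^\xi,\qquad \delta^{\xi'}=\Omega_{21}\varepsilon^\theta+\Omega_{22}\delta^\xi . \tag{2.3}$$
Then $\Omega_{12}$ is strictly causal, $\|\Omega_{12}\|\asymp b(\theta,\theta')$, and $\|\Omega_{21}\|\asymp g(\xi,\xi')$.

*Proof.* As formal series, $\varepsilon^\theta=\mathsf a_\theta(Y-G_\theta U)$ and $\delta^\xi=\mathsf c_\xi(U-H_\xi Y)$, where $\mathsf a_\theta$ and $\mathsf c_\xi$ have constant terms $\Sigma_\theta^{-1/2}$ and $N_\xi^{1/2}$. Setting first $\varepsilon^\theta=0$ and then $\delta^\xi=0$ gives
$$\Omega_{12}=\mathsf a_{\theta'}(G_\theta-G_{\theta'})(I-H_\xi G_\theta)^{-1}\mathsf c_\xi^{-1},\qquad \Omega_{21}=\mathsf c_{\xi'}(H_\xi-H_{\xi'})(I-G_\theta H_\xi)^{-1}\mathsf a_\theta^{-1}.$$
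The outer factors and their inverses have bounded coefficients up to degree $q$. Each middle difference has order at most $2d_x$, with $\chi$ bounded. Its coefficients up to degree $q$ are therefore controlled by those up to degree $2d_x$. Now apply (2.2) to $\Omega_{12}$ and $\Omega_{21}$. ∎

Taking $\theta'=\xi'=\xi$ in (2.3) defines filters $\Phi_{\theta,\xi}$ and $\Gamma_{\theta,\xi}$ with
$$\varepsilon^\xi=\Phi_{\theta,\xi}\,\varepsilon^\theta+\Gamma_{\theta,\xi}\,\delta^\xi . \tag{2.4}$$
They share the closed-loop realization of dimension $2d_x$. The inverse $\Phi_{\theta,\xi}^{-1}$ is a block of $\mathsf D_{\theta,\xi}\mathsf D_{\xi,\xi}^{-1}$, so it is regular. The constant term of $\Phi_{\theta,\xi}$ is $\Sigma_\xi^{-1/2}\Sigma_\theta^{1/2}$. The block $\Omega_{12}$ from $(\theta,\xi)$ to $(\eta,\xi)$ is $\Phi_{\eta,\xi}^{-1}(\Gamma_{\theta,\xi}-\Gamma_{\eta,\xi})$, so
$$\|\Gamma_{\theta,\xi}-\Gamma_{\eta,\xi}\|\asymp b(\theta,\eta). \tag{2.5}$$
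Our third distance is
$$a_\xi(\theta,\eta)=\|\Phi_{\theta,\xi}-\Phi_{\eta,\xi}\|.$$

Thus $a_\xi$ measures what running controller $\xi$ reveals, $b$ measures what probing reveals, and $g$ measures what must be learned. We assume no relation between them. Since the cost involves hidden states, $g$ can be positive when the other two vanish.

## 3 Experiments and Their Price

### 3.1 Posterior Sampling with Pulses

A *pulse of size $M$* is a sequence of $h=(8d_x+1)d_u$ vectors in $\mathbb R^{d_u}$, arranged in $d_u$ blocks. Block $i$ consists of $4d_x$ zeros, the scaled coordinate vector $\sqrt M e_i$, and $4d_x$ more zeros.

Let $\Theta\sim\mu$ be the true parameter. Let $\mathcal F_t$ contain everything the learner has seen or drawn before $Y_t$ is revealed. The policy $\pi_\mu$ keeps a *total account*, initially zero, and an *epoch account*, reset to zero in each epoch. Epoch $k=0,1,\dots$ starts at a deterministic time $t_k$ and proceeds as follows.

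1. Draw $\xi_k$ from the posterior. Throughout the epoch, apply the LQG controller of $\xi_k$ with an added probe $p_t$. That is, choose $U_t$ so that $\delta_t^{\xi_k}=p_t$.
2. For $2^k$ steps, the *quiet phase*, take $p_t=0$.
3. Run $2^k$ *slots* of $2h$ steps each. At the start $s$ of a slot, deposit
$$y_s=\mathbf E\big[g(\xi_k,\Theta)^2\mid\mathcal F_s\big]\in[0,1]$$
in both accounts. If the total account thereby reaches $2^m$ from below, for an integer $m\ge0$, the probe in the first half of the slot is a pulse of size $2^m$. The epoch account governs the second half in the same way. All other probes are zero.

For Section 5 we also allow a *warm start*. The epochs then begin at an index $k_0$, after a fixed initial input sequence whose length and regret are $\lesssim2^{k_0}$ for every $\theta$. Without a warm start, $k_0=0$.

Let $\Lambda_k$ be the total account at the end of epoch $k$. The sizes of the pulses fired by then sum to at most $4\Lambda_k$.

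**Lemma 3.1.** For every $\theta\in\mathcal K$,
$$\mathsf R^{\pi_\mu}_{t_{k+1}}(\theta)\lesssim2^{k_0}+\mathbf E_\theta\Big[\Lambda_k+\sum_{j\le k}2^jg(\xi_j,\theta)^2\Big]\lesssim2^k .$$

**Lemma 3.2.** There are $\mathcal K$-valued estimators with the following properties for every $\theta\in\mathcal K$.

(a) The quiet phase of epoch $k$ yields $\tilde\eta_k$ with $\mathbf E_\theta\exp\big(c\,2^ka_{\xi_k}(\tilde\eta_k,\theta)^2\big)\le\kappa$.

(b) A pulse of size $M$ on a time window $I$ yields $\hat\eta$ with $M\,b(\hat\eta,\theta)^2\lesssim\sum_{t\in I}|\varepsilon_t^\theta|^2$.

The lemmas of this section are proved in Appendix B. The policy $\pi_\mu$ does not use these estimators; only its analysis does.

### 3.2 What a Competing Policy Must Pay

Fix an arbitrary policy $\pi$ and three instances $\xi,\tilde\eta,\hat\eta$. Define $\varepsilon^\circ$ by
$$\varepsilon^\xi=\Phi_{\tilde\eta,\xi}\,\varepsilon^\circ+\Gamma_{\hat\eta,\xi}\,\delta^\xi . \tag{3.1}$$
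Then $\varepsilon_t^\circ$ equals $\Sigma_{\tilde\eta}^{-1/2}Y_t$ plus a linear function of the past. Hence there is a unique law $\mathbf P_\circ$ under which the inputs follow $\pi$ and each $\varepsilon_t^\circ$ is standard Gaussian and independent of the past. This artificial system has the closed-loop noise of $\tilde\eta$ and the input response of $\hat\eta$. It need not belong to the family.

Besides $D_n^\xi$, we use two more functions of the record:
$$L_n^\xi=\sum_{t<n}\frac{t+1}{n}|\delta_t^\xi|^2,\qquad \underline D_n=\min_{\xi'\in\mathcal K}D_n^{\xi'} .$$
The first measures the recent deviation from controller $\xi$. The second measures the deviation from every fixed controller. For $\theta\in\mathcal K$, abbreviate $a_\theta=a_\xi(\tilde\eta,\theta)$ and $b_\theta=b(\hat\eta,\theta)$.

**Lemma 3.3.** There is a constant $n_0$ such that for all $n\ge n_0$ and $\theta\in\mathcal K$, some event $\mathcal G_\theta$ with $\mathbf P_\circ(\mathcal G_\theta)\ge0.95$ has the following properties.

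(a) On $\mathcal G_\theta$, for all $\xi',\xi''\in\mathcal K$ and $t\le n$, with $g=g(\xi',\xi'')$,
$$D_t^{\xi''}\lesssim D_t^{\xi'}+ng^2,\qquad L_n^{\xi''}\lesssim L_n^{\xi'}+ng^2,\qquad ng^2\lesssim L_n^{\xi'}+L_n^{\xi''}.$$

(b) For every stopping time $\tau<n$ and every $\mathcal Y_\tau$-measurable $f\ge0$,
$$\mathbf E_\circ[f\,\mathbf 1_{\mathcal G_\theta}]\lesssim\mathbf E_\theta^\pi\Big[f\exp\big(\kappa\tau a_\theta^2+\kappa D_\tau^\xi b_\theta^2\big)\Big].$$

Part (b) is a pathwise form of information-regret-boundedness (Ziemann and Sandberg, 2025, Definition 3.2). It leads to the following trichotomy.

**Proposition 3.1.** There is a constant $c_0>0$ such that, for $n\ge n_0$ and $M,M'>0$, each tuple $(\xi,\tilde\eta,\hat\eta,n,M,M')$ can be measurably assigned one of three types.

*Type A.* For all $\theta,\theta'$, we have $n\,g(\theta,\theta')^2\lesssim\psi(\theta)+\psi(\theta')$, where
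$$\psi(\theta)=\mathbf E_\theta^\pi\Big[L_n^\theta\,\mathbf 1\{\underline D_n\le M,\ L_n^\xi\le M'\}\exp\big(\kappa na_\theta^2+\kappa(\underline D_n+L_n^\xi)b_\theta^2\big)\Big].$$

*Type B.* For every $\theta$, with $\tau=\min\{t:D_{t+1}^\theta>c_0M\}$,
$$M\lesssim n\,g(\xi,\theta)^2\qquad\text{or}\qquad 1\lesssim\mathbf E_\theta^\pi\big[\mathbf 1\{\tau<n\}\exp(\kappa\tau a_\theta^2+\kappa Mb_\theta^2)\big].$$

*Type C.* For every $\theta$,
$$M'\lesssim n\,g(\xi,\theta)^2+\mathbf E_\theta^\pi[L_n^\theta]\exp(\kappa na_\theta^2+\kappa Mb_\theta^2).$$

*Proof.* One of the events
$$\mathcal A=\{D_n^\xi\le M,\ L_n^\xi\le M'\},\quad \mathcal B=\{D_n^\xi>M\},\quad \mathcal C=\{D_n^\xi\le M,\ L_n^\xi>M'\}$$
has $\mathbf P_\circ$-probability at least $1/3$. The first such event determines the type.

*Type A.* The event $\mathcal A\cap\mathcal G_\theta\cap\mathcal G_{\theta'}$ has probability at least $1/5$. On it, $ng(\theta,\theta')^2\lesssim L_n^\theta+L_n^{\theta'}$ and $\underline D_n\le M$. If $\xi'$ attains $\underline D_n$, then Lemma 3.3(a) and $L_n^{\xi'}\le\underline D_n$ also give
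$$D_n^\xi\lesssim\underline D_n+ng(\xi,\xi')^2\lesssim\underline D_n+L_n^\xi .$$
Integrate the first inequality over this event. Then apply Lemma 3.3(b) at time $n-1$ to each of its two terms.

*Type B.* Let $\kappa_1$ be the constant in the first inequality of Lemma 3.3(a), and put $c_0=1/(2\kappa_1)$. Suppose $ng(\xi,\theta)^2<c_0M$. On $\mathcal B\cap\mathcal G_\theta$, that inequality forces $D_n^\theta>c_0M$, so $\tau<n$. Since $D_\tau^\theta\le c_0M$, it also gives $D_\tau^\xi\le M$. Apply Lemma 3.3(b) at $\tau\wedge(n-1)$ with $f=\mathbf 1\{\tau<n,\ D_\tau^\xi\le M\}$.

*Type C.* On $\mathcal C\cap\mathcal G_\theta$ we have $M'\lesssim ng(\xi,\theta)^2+L_n^\theta$ and $D_n^\xi\le M$. Integrate, and apply Lemma 3.3(b) at time $n-1$. ∎

## 4 Regret Lower Bounds for Every Prior

Define the cumulative estimation error of $\pi_\mu$ by
$$\mathcal E_T(\mu)=\sum_{k:\,t_k<T}2^k\,\mathbf E\,g(\xi_k,\Theta)^2 .$$
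Since $\xi_k$ is a posterior sample, each expectation is a fixed multiple of the minimum mean square error for the first $2d_x+1$ coefficients of the optimal controller.

**Theorem 4.1.** Assume A1–A3. For every prior $\mu$ on $\mathcal K$, every horizon $T$ and every policy $\pi$,
$$\mathsf R_T^\pi(\mu)\ge c\,\mathcal E_T(\mu)-1,\qquad \mathsf R_T^{\pi_\mu}(\mu)\le\kappa\big(1+\mathcal E_T(\mu)\big).$$
In particular, (1.2) holds. With a warm start, both bounds hold with $2^{k_0}$ in place of $1$.

The proof is in Appendix A. We make four comments.

- The reduction of Ziemann and Sandberg bounds regret by an estimation error under the competitor's own data. Here the error is computed in a single experiment, whichever policy competes.
- The theorem needs no case distinction. It applies whether the optimal regret is bounded, logarithmic, a power of $T$ or linear.
- The pulses are needed. Take two nearby scalar state feedback instances $\theta=(A,B)$ and $\theta'=(A-\Delta K(\theta),B+\Delta)$ with equal noise and different optimal gains. Give $\theta'$ prior mass $p$. Without pulses, the posterior does not move until $\theta'$ is drawn, so the regret is at least of order $pT(1-p)^{\log_2T}$. One pulse of size $\kappa\log T$, followed by commitment, achieves $O(\log T)$.
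- We have not tracked how $\kappa$ depends on the dimensions and stability margins. Running $\pi_\mu$ requires posterior samples and posterior expectations.

The theorem characterizes all achievable instance-dependent guarantees. A *mixture* draws one of finitely many policies $\pi_\mu$ at time zero and follows it.

**Corollary 4.1.** Assume A1–A3, fix $T$, and let $r:\mathcal K\to[0,\infty]$ be lower semicontinuous.

(a) If some policy has regret at most $r$ on $\mathcal K$, then $\mathcal E_T(\mu)\lesssim1+\int r\,d\mu$ for all $\mu$.

(b) If $\mathcal E_T(\mu)\le\int r\,d\mu$ for all $\mu$, then some mixture has regret $\lesssim1+r$ on $\mathcal K$.

In particular, for every policy $\pi$ there is a mixture $\sigma$ with
$$\mathsf R_T^\sigma(\theta)\le\kappa\big(1+\mathsf R_T^\pi(\theta)\big)\qquad\text{for all }\theta\in\mathcal K.$$

*Proof.* Part (a) is Theorem 4.1.

By (2.1), regret is the integral of $D_T^\theta$ times the density of the outputs given the seed. This integrand is continuous in $\theta$, so every regret function is lower semicontinuous by Fatou's lemma. For fixed $T$, the inputs of $\pi_\mu$ grow at most linearly in the outputs. The integrand then has a Gaussian envelope, so $\mathsf R_T^{\pi_\mu}$ is continuous.

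Let $\mathcal H$ consist of the functions $\mathsf R_T^\sigma-\kappa(1+r')$, where $\sigma$ is a mixture and $r'\le r$ is continuous. This is a convex set of continuous functions. By Theorem 4.1 and monotone convergence, $\inf_{f\in\mathcal H}\int f\,d\mu\le0$ for each $\mu$. The priors form a compact convex set, and the pairing is bilinear and continuous. The minimax theorem (Sion, 1958) therefore gives $\inf_{f\in\mathcal H}\max_\theta f(\theta)\le0$, which proves (b).

For the last claim, take $r=\kappa(1+\mathsf R_T^\pi)$. ∎

**Corollary 4.2.** Let two families indexed by $\mathcal K$ satisfy A1–A3, possibly with different dimensions and costs. Suppose their distances satisfy $\bar a_\xi\lesssim a_\xi$, $\bar b\lesssim b$ and $\bar g\asymp g$. Then, for every $T$ and every policy $\bar\pi$ for the barred family, some policy $\sigma$ for the other family satisfies
$$\mathsf R_T^\sigma(\theta)\lesssim1+\bar{\mathsf R}_T^{\bar\pi}(\theta)\qquad\text{for all }\theta.$$
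The constant depends only on the two families.

*Proof.* The competitor enters Appendix A only through Proposition 3.1 and (2.1). For the barred family, that proposition remains true when $\bar a,\bar b,\bar g$ are replaced by $a,b,g$. Hence $\mathcal E_T(\mu)\lesssim1+\bar{\mathsf R}_T^{\bar\pi}(\mu)$ for all $\mu$. Apply Corollary 4.1(b). ∎

Families with comparable distances thus have the same achievable regret functions, up to constants. In this sense the information–regret trade-off is the only obstruction to learning.

## 5 Extension to Arbitrary Compact Families

We now drop A3. The plants may be unstable and need not have a common stabilizing controller.

**Theorem 5.1.** Assume A1 and A2. For every $T\ge2$ and every prior $\mu$, the policy $\pi_{\mu,T}$ constructed below satisfies
$$\mathsf R_T^{\pi_{\mu,T}}(\mu)\le\kappa\big(\log T+\mathsf R_T^\star(\mu)\big).$$
For every policy $\pi$, some finite mixture $\sigma$ of these policies satisfies $\mathsf R_T^\sigma(\theta)\le\kappa(\log T+\mathsf R_T^\pi(\theta))$ for all $\theta$.

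*Proof.* We may take $T$ large, since $U=0$ has bounded regret over a bounded horizon.

*A cover.* If $b(\theta,\xi)=0$, the two plants are stabilizable and detectable realizations of one transfer function. Hence controller $\xi$ stabilizes $\theta$. By compactness, the same holds whenever $b(\theta,\xi)\le b_0$, for some $b_0>0$. Take a finite $b_0/4$-net $\{\theta_i\}$ for $b$. Each set $\mathcal K_i=\{\theta:b(\theta,\theta_i)\le b_0/2\}$ satisfies A3. Let $\mu_i$ be $\mu$ conditioned on $\mathcal K_i$, or any prior on $\mathcal K_i$ if that set is null.

Call $t$ an *outlier* if $|\varepsilon_t^\theta|^2>\kappa_0\log T$. Choose $\kappa_0$ so that $\mathbf E_\theta[|\varepsilon_t^\theta|^2;\,t\text{ is an outlier}]\le T^{-8}$. Lemma 3.2(b) holds without A3 for open-loop pulses $U_t=p_t$, as shown in Appendix B.2. So an open-loop pulse of size $\kappa\log T$ that meets no outlier yields $\hat\eta$ with $b(\hat\eta,\theta)\le b_0/4$.

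*The policy.* It runs in stages, each of which opens with such a pulse.

- The first stage picks $i$ with $b(\hat\eta,\theta_i)\le b_0/4$. It continues with $\pi_{\mu_i}$, warm-started with $2^{k_0}\asymp\log T$.
- Each later stage applies the optimal controller of its own $\hat\eta$.

Write $Z_t=(Y_t,U_t)$, and let $z$ be the largest $|Z_s|$ before the current stage, with $z=0$ in the first. After its opening pulse, a stage ends as soon as $|Z_t|>T(1+z)$.

*A stage cannot end before it meets an outlier.* In the first stage, $\theta\in\mathcal K_i$. Summing the pathwise bound (B.1) as in Appendix B.1 gives $D_t^\theta\lesssim T\log T$. Applying $\mathsf D_{\theta,\theta}^{-1}$ gives $|Z_t|\lesssim\sqrt{T\log T}$. In a later stage, applying the stable filter $\mathsf D_{\theta,\hat\eta}^{-1}$ gives $|Z_t|\lesssim z+\sqrt{\log T}$.

*Outliers contribute a constant.* In every step,
$$|Z_t|\lesssim\max_{s<t}|Z_s|+|\varepsilon_t^\theta|+\sqrt T.$$
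So one stage multiplies $(1+z)^2$ by at most $T^3$ times the product of $|\varepsilon^\theta_t|^2$ over its outliers. The number of stages exceeds the number of outliers by at most one. Therefore
$$D_T^\theta\lesssim T^4\prod_{\text{outliers }t<T}T^3|\varepsilon_t^\theta|^2 .$$
By independence, the event that some outlier occurs contributes at most $\kappa T^4[(1+T^{-5})^T-1]\lesssim1$ to the regret.

*Conclusion.* Without outliers, the policy coincides with a warm-started $\pi_{\mu_i}$ for which $\theta\in\mathcal K_i$. Theorem 4.1 gives, for every $\pi$,
$$\mathsf R_T^{\pi_{\mu,T}}(\mu)\lesssim1+\sum_i\mu(\mathcal K_i)\big(\log T+\mathsf R_T^\pi(\mu_i)\big)\lesssim\log T+\mathsf R_T^\pi(\mu).$$
The second claim follows by the minimax argument of Corollary 4.1. ∎

## A Proof of Theorem 4.1

Let $k_2$ be the last epoch that starts before $T$, and run $\pi_\mu$ to the end of that epoch. Write $g_k=g(\xi_k,\Theta)$ and $\mathcal E=\mathcal E_T(\mu)<\infty$. Each deposit in epoch $k$ has mean $\mathbf Eg_k^2$, so $\mathbf E\Lambda_{k_2}=\mathcal E$. The upper bound now follows from Lemma 3.1.

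For the lower bound, fix a competitor $\pi$ with finite Bayesian regret. Plain $\mathbf E$ refers to $\Theta$ and the run of $\pi_\mu$. The symbol $\mathbf E_\theta^\pi$ integrates over a separate record generated by the competitor, with all quantities from our run held fixed.

Let $\lambda$ be a large power of two, to be chosen last. No constant $c$ or $\kappa$ below depends on $\lambda$. Put $n_k=2^k/\lambda^2$, and let $k_1$ be the first index above $k_0$ with $n_{k_1}\ge n_0$. We consider only epochs $k_1\le k\le k_2$, for which $n_k\le T$. Define $r_k(\theta)=\mathbf E_\theta^\pi L_{n_k}^\theta$. Since $\sum_{k:n_k>t}(t+1)/n_k\le2$,
$$\sum_kr_k(\theta)\le2\,\mathsf R_T^\pi(\theta). \tag{A.1}$$

### A.1 Reduction to Slots

For a slot starting at $s$, let $v_s$ be the mean of $g(\theta,\theta')^2$ over two independent draws from the posterior given $\mathcal F_s$. Since $g$ is a Euclidean distance between coefficient vectors, $v_s$ is twice a posterior variance. Hence $v_s\le2y_s$, and $\mathbf Eg_{k+1}^2\le\mathbf Ev_s$ for every slot of epoch $k$. Therefore
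$$\mathcal E\le2^{k_1+1}+2\,\mathbf E\sum_{k=k_1}^{k_2}\ \sum_{s\text{ in epoch }k}v_s . \tag{A.2}$$

An account has *level* $m\ge0$ if it lies in $[2^m,2^{m+1})$, and level $-1$ if it is below one. The deposits made in slots that an account starts at level $m$ sum to at most $4\cdot2^m$.

Let $\hat\eta_m$ be the estimate from the pulse of size $2^m$ fired by the total account. Let $\hat\eta_{k,m}$ be the corresponding estimate for the account of epoch $k$. At level $-1$, use any fixed point of $\mathcal K$. Define the normalized errors
$$\alpha_k=2^ka_{\xi_k}(\tilde\eta_k,\Theta)^2,\qquad \beta_m=2^mb(\hat\eta_m,\Theta)^2,\qquad \beta_{k,m}=2^mb(\hat\eta_{k,m},\Theta)^2 .$$
Set an error to zero if its pulse is not fired by the end of epoch $k_2$. By Lemma 3.2,
$$\mathbf E[e^{c\alpha_k}\mid\Theta]\le\kappa,\qquad \mathbf E[e^{c\beta}\mid\Theta,\ \text{history at the start of the pulse}]\le\kappa \tag{A.3}$$
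for every pulse error $\beta$. The errors at level $-1$ are bounded, and we take $\lambda$ larger than their bound.

Consider a slot of epoch $k$ that starts with total level $m$ and epoch level $m'\le m$. Give it the type that Proposition 3.1 assigns to
$$(\xi_k,\ \tilde\eta_k,\ \hat\eta_m,\ n_k,\ 2^m/\lambda,\ 2^{m'}/\lambda).$$
Call the slot *clean* if it has type A and
$$2^{m'}b(\hat\eta_m,\hat\eta_{k,m'})^2\le4\lambda. \tag{A.4}$$
Cleanness is $\mathcal F_s$-measurable. By the triangle inequality, (A.4) holds whenever $\beta_m,\beta_{k,m'}\le\lambda$. Every slot that is not clean thus belongs to one of three classes:

1. $\beta_m>\lambda$ or $\beta_{k,m'}>\lambda$;
2. type B, with $\beta_m\le\lambda$;
3. type C, with $\beta_m\le\lambda$.

The levels are selected by the data, so (A.3) cannot be applied directly at the current level. We use instead the weighted sums
$$\bar\alpha(u)=\sum_{k:\,n_k\ge u}\frac{u}{n_k}\alpha_k,\qquad \bar\beta(u)=\sum_{m:\,2^m\ge u}\frac{u}{2^m}\beta_m,\qquad \bar\beta_k(u)=\sum_{m:\,2^m\ge u}\frac{u}{2^m}\beta_{k,m}.$$
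In each, the weights sum to at most two. Jensen's inequality and (A.3) give, for every $u\ge0$,
$$\mathbf E[e^{c\bar\alpha(u)}\mid\Theta]\le\kappa,\qquad \mathbf E[e^{c\bar\beta(u)}\mid\Theta]\le\kappa,\qquad \mathbf E[e^{c\bar\beta_k(u)}\mid\Theta,\xi_k]\le\kappa. \tag{A.5}$$
The last bound may be conditioned on $\xi_k$ because those pulses are fired after $\xi_k$ is drawn. This is the purpose of the epoch account.

### A.2 Clean Slots

Let $\psi_s$ be the function in type A for slot $s$. Integrating the type A inequality over two posterior draws gives
$$n_kv_s\lesssim\mathbf E[\psi_s(\Theta)\mid\mathcal F_s]$$
on a clean slot.

Fix a competitor record on which the indicator in $\psi_s(\Theta)$ equals one. Write $D=\underline D_{n_k}$ and $L=L_{n_k}^{\xi_k}$, so that $\lambda D\le2^m$ and $\lambda L\le2^{m'}$. Then
$$n_ka_\Theta^2=\frac{\alpha_k}{\lambda^2},\qquad Db_\Theta^2\le\frac{\bar\beta(\lambda D)}{\lambda},\qquad Lb_\Theta^2\le8+\frac{2\bar\beta_k(\lambda L)}{\lambda}.$$
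The last inequality uses (A.4) and the triangle inequality. Thus, on a clean slot,
$$\psi_s(\Theta)\lesssim\mathbf E_\Theta^\pi\Big[L_{n_k}^\Theta\exp\Big(\frac\kappa\lambda\big(\alpha_k+\bar\beta(\lambda D)+\bar\beta_k(\lambda L)\big)\Big)\Big].$$

Fix $\Theta$ and the competitor's record. Then $D$ is a constant, and $L$ depends on our run only through $\xi_k$. By Hölder's inequality, (A.3) and (A.5), the exponential has expectation at most $\kappa$ over our run once $\lambda$ is large.

Epoch $k$ has $2^k=\lambda^2n_k$ slots. Fubini's theorem and (A.1) now give
$$\mathbf E\sum_{s\text{ clean}}v_s\lesssim\lambda^2\sum_k\mathbf E\,r_k(\Theta)\lesssim\lambda^2\,\mathsf R_T^\pi(\mu). \tag{A.6}$$

### A.3 The Remaining Slots

Here we use $v_s\le2y_s$ and bound the deposits.

*Class 1.* The deposits total at most four times the sum of the sizes of the pulses whose error exceeds $\lambda$. By (A.3), a fired pulse has this property with conditional probability at most $\kappa e^{-c\lambda}$. All pulse sizes sum to at most $4\Lambda_{k_2}$. The expected deposits are therefore $\lesssim e^{-c\lambda}\mathcal E$.

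*Class 2.* Here $Mb_\Theta^2=\beta_m/\lambda\le1$. If the first alternative of type B holds in a slot of total level $m$, then
$$2^m\lesssim\lambda^{-1}\sum_k2^kg_k^2.$$
Summing the geometric series over such levels, their expected deposits are $\lesssim\mathcal E/\lambda$.

Suppose the second alternative holds in a slot of total level $m$. Let $\tau_m$ be the first $t$ for which the competitor has $D_{t+1}^\Theta>c_02^m/\lambda$. When $\tau_m<n_k$, we have $\tau_ma_\Theta^2\le\bar\alpha(\tau_m)/\lambda^2$. Hence, whichever epoch contains the slot,
$$1\lesssim\mathbf E_\Theta^\pi\big[\mathbf 1\{\tau_m<T\}\exp\big(\kappa\bar\alpha(\tau_m)/\lambda^2\big)\big].$$
By Markov's inequality, Fubini's theorem and (A.5), the probability of this given $\Theta$ is $\lesssim\mathbf P_\Theta^\pi(\tau_m<T)$. Up to a constant, the expected deposits at such levels are at most
$$\mathbf E\sum_m2^m\,\mathbf P_\Theta^\pi\big(D_T^\Theta>c_02^m/\lambda\big)\lesssim\lambda\,\mathsf R_T^\pi(\mu).$$

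*Class 3.* Let $m'$ be the highest epoch level of such a slot in epoch $k$. By type C, the deposits of this class in that epoch are at most
$$8\cdot2^{m'}\lesssim\lambda^{-1}2^kg_k^2+\lambda\,r_k(\Theta)\exp(\kappa\alpha_k/\lambda^2).$$
By (A.1) and (A.3), their expected total is $\lesssim\mathcal E/\lambda+\lambda\,\mathsf R_T^\pi(\mu)$.

Combining the three classes with (A.2) and (A.6) gives
$$\mathcal E\le2^{k_1+1}+\kappa\big(e^{-c\lambda}+\lambda^{-1}\big)\mathcal E+\kappa\lambda^2\,\mathsf R_T^\pi(\mu).$$
Choose $\lambda$ so that the coefficient of $\mathcal E$ on the right is at most $1/2$. Since $2^{k_1}\lesssim\lambda^22^{k_0}$, this proves the lower bound. ∎

## B Proofs of the Lemmas

### B.1 Proof of Lemma 3.1

Write $g_k=g(\xi_k,\theta)$. By Lemma 2.1,
$$\delta^\theta=\Omega_{21}\varepsilon^\theta+\Omega_{22}\delta^{\xi_k},\qquad \delta^{\xi_k}=\Omega'_{21}\varepsilon^\theta+\Omega'_{22}\delta^\theta,$$
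with $\|\Omega_{21}\|,\|\Omega_{21}'\|\lesssim g_k$. In the first identity, substitute $\delta_s^{\xi_k}=p_s$ for $s\ge t_k$, and substitute the second identity for $s<t_k$.

Enlarge $\rho<1$ slightly. Then (2.2) and Cauchy–Schwarz give, for $t$ in epoch $k$,
$$|\delta_t^\theta|^2\lesssim g_k^2\sum_{s\le t}\rho^{t-s}|\varepsilon_s^\theta|^2+\sum_{s=t_k}^t\rho^{t-s}|p_s|^2+\rho^{t-t_k}J_k,\qquad J_k:=\sum_{s<t_k}\rho^{t_k-s}|\delta_s^\theta|^2. \tag{B.1}$$
Let $u_k$ be the sum of the first two terms over the epoch. The epoch contributes $\lesssim u_k+J_k$ to $D^\theta$, and
$$J_{k+1}\le\kappa u_k+\kappa2^k\rho^{2^k}J_k .$$
The last coefficient is bounded, and it is at most $1/2$ for all but boundedly many $k$. Hence $D^\theta_{t_{k+1}}\lesssim D_{t_{k_0}}^\theta+\sum_{j\le k}u_j$.

For $s\ge t_k$, the residual $\varepsilon_s^\theta$ is independent of $g_k$. For $s<t_k$, use $g_k^2|\varepsilon_s^\theta|^2\le2^kg_k^2+2^{-k}|\varepsilon_s^\theta|^4$. Thus
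$$\mathbf E_\theta u_k\lesssim2^{-k}+\mathbf E_\theta\Big[2^kg_k^2+\sum_{t\text{ in epoch }k}|p_t|^2\Big].$$
The probe energy through epoch $k$ is at most $4d_u\Lambda_k$, and $\Lambda_k\le2^{k+1}$. Summing over epochs proves the lemma. ∎

### B.2 Proof of Lemma 3.2

We drop the index $\xi=\xi_k$ from $\Phi$ and $\Gamma$. All minimizers are chosen measurably.

*Part (a).* Let $\gamma(\theta)$ list the autocovariances at lags $0,\dots,4d_x$ of a stationary process with spectrum $\Phi_\theta\Phi_\theta^*$. We first show that
$$a_\xi(\theta,\eta)\lesssim|\gamma(\theta)-\gamma(\eta)| . \tag{B.2}$$

At nonnegative lags, the difference of the two autocovariance sequences is a filter of order at most $4d_x$ with $|\lambda_i|\le\rho_0$. As in (2.2), the two spectra therefore differ by $\lesssim|\gamma(\theta)-\gamma(\eta)|$ in $L^2$. With $\Upsilon=\Phi_\theta^{-1}\Phi_\eta$,
$$\Phi_\theta^{-1}(\Phi_\eta\Phi_\eta^*-\Phi_\theta\Phi_\theta^*)(\Phi_\eta^*)^{-1}=\Upsilon-(\Upsilon^{-1})^* .$$
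The Fourier coefficient of the right side at a lag $i\ge1$ is $\Upsilon_i$. At lag zero it is $\Sigma_\theta^{-1/2}(\Sigma_\eta-\Sigma_\theta)\Sigma_\eta^{-1/2}$, which controls $\Upsilon_0-I=\Sigma_\theta^{-1/2}\Sigma_\eta^{1/2}-I$. So $\|\Upsilon-I\|\lesssim|\gamma(\theta)-\gamma(\eta)|$, and (B.2) follows.

Let $\hat\gamma$ list the sample autocovariances of $\varepsilon^\xi$ over the second half of the quiet phase. Let $\tilde\eta_k$ minimize $|\gamma(\eta)-\hat\gamma|$. Then
$$a_\xi(\tilde\eta_k,\theta)\lesssim\min\big(1,|\hat\gamma-\gamma(\theta)|\big).$$
The claim is trivial for bounded $k$, so assume that $k$ is large.

During the quiet phase, (2.4) gives
$$\varepsilon_t^\xi=\sum_{s=t_k}^t(\Phi_\theta)_{t-s}\varepsilon_s^\theta+O(\rho^{t-t_k}\Xi),\qquad \Xi^2=\sum_{s<t_k}\big(|\varepsilon_s^\theta|^2+|\delta_s^\xi|^2\big).$$
By (2.3) and Lemma 3.1, $\mathbf E_\theta\Xi^2\lesssim2^k$. By Markov's inequality, the remainder is at most $2^{-k}$ throughout the second half, except with probability $\kappa e^{-c2^k}$.

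Given $\xi$, each entry of a sample autocovariance of the first term is a quadratic form $w^\top\mathsf Mw$ in a standard Gaussian vector. It has $\|\mathsf M\|_{\mathsf{op}}\lesssim2^{-k}$ and $|\mathsf M|^2\lesssim2^{-k}$, and its bias is $O(2^{-k})$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbf P\big(|w^\top\mathsf Mw-\operatorname{tr}\mathsf M|>x\big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{|\mathsf M|^2},\frac{x}{\|\mathsf M\|_{\mathsf{op}}}\Big\}\Big).$$
It follows that $\mathbf P_\theta(|\hat\gamma-\gamma(\theta)|>x)\le\kappa e^{-c2^kx^2}$ for $0\le x\le1$. This proves (a).

*Part (b).* Let $\chi_\theta$ be the common denominator of $\Phi_\theta$ and $\Gamma_\theta$, of degree at most $2d_x$. Subtracting two copies of (2.4) gives, on every record,
$$\chi_\theta\chi_\eta(\Gamma_\theta-\Gamma_\eta)\,\delta^\xi=\chi_\theta\chi_\eta\big(\Phi_\eta\varepsilon^\eta-\Phi_\theta\varepsilon^\theta\big).$$
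All filters in this identity are polynomials of degree at most $4d_x$.

Evaluate it at the time of the $i$th impulse and at the next $4d_x$ times. The left side displays the $i$th columns of the coefficients of $\sqrt M\chi_\theta\chi_\eta(\Gamma_\theta-\Gamma_\eta)$. The right side involves only residuals in $I$. By (2.2) and (2.5),
$$M\,b(\theta,\eta)^2\lesssim\sum_{t\in I}\big(|\varepsilon_t^\eta|^2+|\varepsilon_t^\theta|^2\big).$$
Now let $\hat\eta$ minimize $\sum_{t\in I}|\varepsilon_t^\eta|^2$.

For an open-loop pulse, start instead from $Y=\mathsf a_\theta^{-1}\varepsilon^\theta+G_\theta U$, with $\chi_\theta(z)=\det(I-zA(\theta))$. These polynomials have bounded coefficients and constant term one, so $\|\chi_\theta\chi_\eta(G_\theta-G_\eta)\|\asymp b(\theta,\eta)$. The same argument applies and needs no stability. ∎

### B.3 Proof of Lemma 3.3

Write $\varepsilon=\varepsilon^\circ$. By the strong law of large numbers, we can choose $\kappa$ and $n_0$ so that, for $n\ge n_0$, both of the following hold with $\mathbf P_\circ$-probability at least $0.98$:

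- $\sum_{s\le t}|\varepsilon_s|^2\le\kappa(t+1)$ for all $t<n$;
- the Gram matrix of the stacked vectors $(\varepsilon_t,\dots,\varepsilon_{t-q})$ over $n/2\le t<n$ dominates $(n/4)I$.

*Part (a).* By (2.4) and (3.1), $\varepsilon^{\hat\eta}=\Upsilon\varepsilon$, where $\Upsilon=\Phi_{\hat\eta,\xi}^{-1}\Phi_{\tilde\eta,\xi}$ and its inverse are regular. Lemma 2.1 gives
$$\delta^{\xi''}=\Omega_{21}\Upsilon\varepsilon+\Omega_{22}\delta^{\xi'},\qquad \|\Omega_{21}\Upsilon\|\asymp g(\xi',\xi'').$$
By (2.2), a regular filter $f$ has operator norm $\lesssim\|f\|$ on $\ell^2$ of any initial time interval. The same is true with weights $(t+1)/n$, because $t+1\le(i+1)(t-i+1)$ for $0\le i\le t$. This proves the first two inequalities.

For the third, multiply the identity by a denominator $\chi$ of $\Omega_{21}\Upsilon$. Then $\chi\Omega_{21}\Upsilon$ is a polynomial of degree at most $q$ and norm $\asymp g$. By the Gram bound, $\chi\Omega_{21}\Upsilon\varepsilon$ has squared weighted norm at least $cng^2$. It also equals $\chi\delta^{\xi''}-\chi\Omega_{22}\delta^{\xi'}$, whose squared weighted norm is $\lesssim L_n^{\xi''}+L_n^{\xi'}$.

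*Part (b).* By (2.4) and (3.1),
$$\varepsilon^\theta-\varepsilon=\big(\Phi_{\theta,\xi}^{-1}\Phi_{\tilde\eta,\xi}-I\big)\varepsilon+\Phi_{\theta,\xi}^{-1}\big(\Gamma_{\hat\eta,\xi}-\Gamma_{\theta,\xi}\big)\delta^\xi .$$
The second filter is strictly causal. So $\varepsilon_s^\theta-\varepsilon_s=J\varepsilon_s+w_s$, where $w_s$ is predictable and $I+J=\Sigma_\theta^{-1/2}\Sigma_{\tilde\eta}^{1/2}$. We have $|J|\lesssim a_\theta$. On the event above, (2.5) gives
$$\sum_{s\le t}\big(|J\varepsilon_s|^2+|w_s|^2\big)\lesssim(t+1)a_\theta^2+D_t^\xi b_\theta^2 . \tag{B.3}$$

The log-likelihood ratio of $\mathbf P_\circ$ to $\mathbf P_\theta^\pi$ on $\mathcal Y_t$ is
$$\mathcal M_t+(t+1)\big(\operatorname{tr}J-\log\det(I+J)\big)+\frac12\sum_{s\le t}|J\varepsilon_s+w_s|^2,$$
where
$$\mathcal M_t=\sum_{s\le t}\big(\varepsilon_s^\top J\varepsilon_s-\operatorname{tr}J+\varepsilon_s^\top w_s\big).$$
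The eigenvalues of $I+J$ lie in a fixed compact subset of $(0,\infty)$. The middle term is therefore $\lesssim(t+1)a_\theta^2$.

Under $\mathbf P_\circ$, the process $\mathcal M$ is a local martingale with predictable variation $\langle\mathcal M\rangle_t\lesssim(t+1)|J|^2+\sum_{s\le t}|w_s|^2$. The inequality of Dubins and Savage (1965), applied after localization, states that
$$\mathbf P_\circ\big(\mathcal M_t\ge x+\langle\mathcal M\rangle_t\text{ for some }t\big)\le\frac1{1+x}.$$
Take $x=99$, and let $\mathcal G_\theta$ be the intersection of the complementary event with the event above.

On $\mathcal G_\theta$, (B.3) bounds the log-likelihood ratio by $\kappa(1+ta_\theta^2+D_t^\xi b_\theta^2)$ for all $t<n$. Changing measure on the $\mathcal Y_\tau$-measurable event that this bound holds at time $\tau$ proves (b). ∎
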